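\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title[Universal density bounds]{Universal density bounds for colored plane trees
and complex Gaussian matrices with independent entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Every symmetric nonnegative matrix $S$ defines a probability measure whose
moments count weighted colored plane trees. We bound its density on
$(0,\infty)$ sharply, the Marchenko-Pastur distribution being extremal.
Then we prove an analog in finite dimension: a Hermitian matrix with
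independent centered complex Gaussian entries has mean eigenvalue density
at most $4/|x|$ on $\mathbb{R}\setminus\{0\}$, whatever its size and
the variances of its entries.
\end{abstract}

\maketitle

\section{Introduction}

Fix a symmetric matrix $S=(s_{jk})_{j,k=1}^{d}$ with nonnegative entries.
A \textit{colored plane tree} is a rooted plane tree in which every vertex $v$
has a color $c(v)\in\{1,\ldots,d\}$. Its \textit{weight} is the product of
$s_{c(u)c(v)}$ over the edges $uv$. Let $t_n(S)$ be the total weight of
such trees with $n$ edges, divided by $d$. The matrix $S=(1)$ gives the Catalan
numbers $C_n$, while
$S=\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$ gives the
2-plane trees of Gu and Prodinger \cite{gp} and the sequence
\[
\binom{3n}{n}\frac{1}{n+1}=1,\ \tfrac32,\ 5,\ 21,\ 99,\ldots.
\]
M{\l}otkowski and Penson \cite{mp} computed the density of the measure with
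these moments and showed that it is freely infinitely divisible. Zero-one
matrices shaped like a staircase or a Young diagram were treated in
\cite{gpw,clm,bc,bchw}.

For every $S$ the numbers $t_n(S)$ are the moments of a probability measure
$\mu_S$ on $[0,\infty)$, which describes the squared eigenvalues of large
random matrices with block variance profile $S$ (see \cite{shl,aek}). In general
no formula for $\mu_S$ is available, and free infinite divisibility may fail.
Our aim is to find properties which hold with no further assumption on $S$.

First we show that the Cauchy transform of $\mu_S$ is univalent. Next we prove
that the density $V$ of $\mu_S$ on $(0,\infty)$ satisfies
\[
xV(x)\le\frac{\sqrt{y(4-y)}}{2\pi}\le\frac1\pi,
\]
where $y$ is the Marchenko-Pastur quantile corresponding to $x$.
It follows that $(t_n(S)/C_n)^{1/n}$ is nondecreasing in $n$. The bound
$xV(x)\le2/\pi$ is a consequence of a theorem of Ajanki, Erd\H{o}s and
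Kr\"uger \cite{aek}.

Our main result, Theorem~\ref{main}, says that a bound of this kind holds
before any limit is taken. Let $X_S$ be the $d\times d$ Hermitian matrix with
independent centered complex Gaussian entries of variances $s_{jk}$. Then
\begin{equation}\label{introwegner}
\E\,\#\{\text{eigenvalues of $X_S$ in }[a,b]\}\le4d\log\frac{b}{a},
\qquad 0<a<b.
\end{equation}
Moreover, for every Hermitian matrix $A$ the mean eigenvalue distribution
function of $A+X_S$ is Lipschitz in the logarithms of the nonzero variances,
with an absolute constant.

Inequalities like (\ref{introwegner}) are called Wegner estimates. The original
argument \cite{wegner} averages over the diagonal entries, so its constant
blows up when their variances are small. For off-diagonal disorder on a fixed
lattice see \cite{kn}, and for Wigner matrices see \cite{ms}.
The closest result known to us is due to Peled, Schenker, Shamis and Sodin
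\cite{psss}, who build on \cite{apsss} and credit the complex case also to
Pchelin. It bounds the mean density by $C/\sqrt{c}$, provided that the indices can be
partitioned into blocks $I$ with $s_{jk}\ge c/|I|$ for all $j,k\in I$. That
theorem covers real entries, the point $x=0$ and nonzero means, so it is not
contained in ours. On the other hand, (\ref{introwegner}) needs no lower
bound on any variance. It applies with the same constant to matrices supported
on arbitrary graphs, whatever their degrees, and to singular values of
matrices of arbitrary shape. We do not treat real symmetric matrices.

In the last section we extend the sharp bound to centered matrix-valued
semicircular elements.

\section{The generating function}

For $v\in\mathbb{C}^d$ we write $\langle v\rangle=\frac1d\sum_j v_j$. Products
and functions of vectors are taken entrywise, and $\one=(1,\ldots,1)^T$.

Let $B_j(w)$ be the generating function of the trees with root of color $j$, and put
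\[
M(w)=\langle B(w)\rangle=\sum_{n=0}^{\infty}t_n(S)w^n.
\]
Cutting the first edge at the root gives $B_j=1+wB_j\sum_k s_{jk}B_k$. Hence
the functions $g_j(z)=B_j(z^{-2})/z$ satisfy
\begin{equation}\label{qve}
\frac{1}{g_j(z)}+\sum_{k}s_{jk}g_k(z)=z.
\end{equation}
For $\im z>0$ this system has a unique solution with all $\im g_j<0$, and its
components are Cauchy transforms of symmetric, compactly supported probability
measures (Theorem~2.1 in \cite{aek}). Their expansions at infinity are
determined by (\ref{qve}), so they agree with our series. Thus
\[
G(z):=\langle g(z)\rangle=\int\frac{d\nu_S(x)}{z-x}
\]
for a symmetric probability measure $\nu_S$. The image $\mu_S$ of $\nu_S$ under
$x\mapsto x^2$ has moments $t_n(S)$.

Following \cite{aek}, we pass to polar coordinates. For $z=\tau+\ii\eta$,
$\eta>0$, write $g_j=a_je^{-\ii\theta_j}$ with $a_j>0$, $0<\theta_j<\pi$, and put
$F_{jk}=a_js_{jk}a_k$. Then (\ref{qve}) becomes
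\begin{equation}\label{polar}
(I+F)\cos\theta=\tau a,\qquad (I-F)\sin\theta=\eta a.
\end{equation}
The matrix $F$ is symmetric and nonnegative, and $F\sin\theta<\sin\theta$
entrywise. By the Perron-Frobenius theorem, $\|F\|<1$.

For 2-plane trees the series $\sum(n+1)t_nw^n$ is $\sum\binom{3n}{n}w^n$.
The factor $n+1$ turns out to be natural for every $S$.

\begin{proposition}\label{univalent}
Put $\psi(w)=wM(w)$. Then $\re\psi'(w)>0$ for $w\in\mathbb{C}\setminus[0,\infty)$.
Consequently, the Cauchy transform $\psi(1/\zeta)$ of $\mu_S$ is univalent
in the half-plane $\im\zeta>0$.
\end{proposition}

\begin{proof}
Write $w=z^{-2}$ with $\im z>0$, and put $K_{jk}=g_js_{jk}g_k$, $v=-g'/g$. Then
$K^T=K$ and $\|K\|=\|F\|<1$. Equation (\ref{qve}) and its derivative read
\begin{equation}\label{kv}
zg=(I+K)\one,\qquad (I-K)v=g.
\end{equation}
Therefore $\one+zv=2f$, where $f=(I-K)^{-1}\one$. From $\psi(z^{-2})=G(z)/z$ we get
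\[
\psi'(w)=\frac{zG-z^2G'}{2}=\frac{\langle zg\,(\one+zv)\rangle}{2}
=\frac1d\one^T(I+K)f=\frac1d(f-Kf)^*(f+Kf).
\]
The real part equals $(\|f\|^2-\|Kf\|^2)/d>0$. Integrating $\psi'$ along
segments (the Noshiro-Warschawski argument), we see that $\psi$ is injective
in the lower half-plane.
\end{proof}

Later we will need two harmonic functions:
\[
P(z)=\int\frac{\eta\,x\,d\nu_S(x)}{(\tau-x)^2+\eta^2},\qquad
Q(z)=\int\arg(z-x)\,d\nu_S(x).
\]
They are expressed in the polar coordinates by
\begin{equation}\label{pq}
P=\frac1d\sum_{j,k}F_{jk}\sin(\theta_j+\theta_k),\qquad
Q=\langle\theta\rangle-\frac{P}{2}.
\end{equation}
Indeed, $P=-\im(zG)$ and $zG-1=\langle K\one\rangle$, which gives the first
formula. The second is the imaginary part of the known identity (cf.\ \cite{hln})
\begin{equation}\label{logpot}
\int\log(z-x)\,d\nu_S(x)=-\langle\log g(z)\rangle+\frac{zG(z)-1}{2}.
\end{equation}
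To verify it, note that both sides are $\log z+o(1)$ at infinity, and that by
(\ref{kv}) the right hand side has derivative
$\langle v\rangle-\langle Kv\rangle=G$.

\section{The measure}

Let $\varpi$ be the \textit{Marchenko-Pastur distribution}, with density
$\sqrt{y(4-y)}/(2\pi y)$ on $(0,4)$ and moments $C_n$. If $y=2+2\cos\varphi$,
$0\le\varphi\le\pi$, then
\begin{equation}\label{mpparam}
\sqrt{y(4-y)}=2\sin\varphi,\qquad \pi\,\varpi(y,\infty)=\varphi-\sin\varphi.
\end{equation}
We compare $\mu_S$ with $\varpi$ at equal quantiles.

\begin{theorem}\label{sharp}
Let $S\ne0$. For $x>0$ define $y=y(x)\in[0,4]$ by
$\varpi(y,\infty)=\mu_S(x,\infty)$. Then $\mu_S$ has a density $V$ on
$(0,\infty)$, and for almost every $x>0$
\begin{equation}\label{sharpbound}
xV(x)\le\frac{\sqrt{y(4-y)}}{2\pi}.
\end{equation}
The function $y(x)/x$ is nonincreasing on $(0,\infty)$.
\end{theorem}

For $S=(1)$ there is equality in (\ref{sharpbound}) everywhere. The last
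assertion says that $\mu_S$ dominates $\varpi$ in the \textit{star order}.

If all the angles $\theta_j$ were at most $\pi/2$, the theorem would follow from
concavity of the sine. The next lemma shows that larger angles are always
compensated by smaller ones.

\begin{lemma}\label{angles}
Assume that (\ref{polar}) holds, with $F$ symmetric and nonnegative, $a_j>0$,
$0<\theta_j<\pi$ and $\tau,\eta>0$. Let $P$ be given by (\ref{pq}). Then
\[
P\le\sin\varphi+\big(2\langle\theta\rangle-\varphi\big)\cos\varphi
\qquad\text{for all }\varphi\in[0,\pi].
\]
\end{lemma}

\begin{proof}
Since $\|F\|<1$, we have
$\tau\langle a\cos\theta\rangle=\langle\cos\theta\,(I+F)\cos\theta\rangle\ge0$.
By the symmetry of $F$,
\begin{equation}\label{planarsplit}
P=2\langle\cos\theta\,F\sin\theta\rangle
=\langle\sin2\theta\rangle-2\eta\langle a\cos\theta\rangle
\le\langle\sin2\theta\rangle.
\end{equation}
So it suffices to prove $\sum_j h(\theta_j)\le0$, where
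\[
h(\alpha)=\sin2\alpha-\sin\varphi-(2\alpha-\varphi)\cos\varphi.
\]
By concavity, $h\le0$ on $[0,\pi/2]$. Put $b=-h(\pi/2)\ge0$ and
$\kappa=-2\cos\varphi$, and for $t\ge0$ define
\[
f(t)=(1+t^2)\,h\left(\tfrac{\pi}{2}+\arctan t\right)
=-2t+(1+t^2)(\kappa\arctan t-b).
\]
Wherever $f(t)>0$ we have $\kappa\arctan t>b$, hence $\kappa>0$ and
\[
f''(t)=2(\kappa\arctan t-b)+\frac{2\kappa t}{1+t^2}>0.
\]
As $f(0)\le0$, once $f$ becomes positive it stays convex and increasing. Therefore
the function $\Phi$, equal to $\max(f,0)$ on $[0,\infty)$ and to $0$ on
$(-\infty,0]$, is convex and nondecreasing. We claim that
\begin{equation}\label{hphi}
h(\alpha)\le\sin^2\alpha\,\big(\Phi(-\cot\alpha)-\Phi(\cot\alpha)\big),
\qquad0<\alpha<\pi.
\end{equation}
For $\alpha\ge\pi/2$ the right hand side is $\max(h(\alpha),0)$. For
$\alpha<\pi/2$ it is $\min(-h(\pi-\alpha),0)$, and we use $h(\alpha)\le0$
together with $h(\alpha)+h(\pi-\alpha)=-2b\le0$.

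Now put $p_{jk}=F_{jk}\sin\theta_k/\sin\theta_j$. By (\ref{polar}),
\[
\sum_kp_{jk}\le1,\qquad-\cot\theta_j\le\sum_kp_{jk}\cot\theta_k.
\]
Since $\Phi(0)=0$, Jensen's inequality gives
$\Phi(-\cot\theta_j)\le\sum_kp_{jk}\Phi(\cot\theta_k)$. Multiply by
$\sin^2\theta_j$, sum over $j$, and use
$p_{jk}\sin^2\theta_j=p_{kj}\sin^2\theta_k$. This yields
\[
\sum_j\sin^2\theta_j\,\Phi(-\cot\theta_j)\le\sum_k\sin^2\theta_k\,\Phi(\cot\theta_k),
\]
so $\sum_jh(\theta_j)\le0$ by (\ref{hphi}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{sharp}]
By the lemma and (\ref{pq}), for $\tau,\eta>0$ and $\varphi\in[0,\pi]$,
\begin{equation}\label{linear}
(1-\cos\varphi)P(z)\le\sin\varphi+\big(2Q(z)-\varphi\big)\cos\varphi.
\end{equation}
The choice $\varphi=\pi/2$ gives $P\le1$. Since $P/\pi$ is the Poisson integral
of $x\,d\nu_S(x)$, the measures $\nu_S$ and $\mu_S$ are absolutely continuous on
$(0,\infty)$. Let $\eta\to0$ and put $x=\tau^2$. For almost every $x$ we have
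$P(z)\to\pi xV(x)$ and $2Q(z)\to\pi\mu_S(x,\infty)$. Choose $\varphi$
so that $y(x)=2+2\cos\varphi$. By (\ref{mpparam}), the limit of (\ref{linear}) is
\[
(1-\cos\varphi)\,\pi xV(x)\le(1-\cos\varphi)\sin\varphi.
\]
This is (\ref{sharpbound}) if $\varphi>0$. On the set where $\varphi=0$ we have
$\mu_S(x,\infty)=0$, so $V=0$ almost everywhere there.

As $\mu_S\ne\delta_0$, the open interval $J=\{x>0:0<y(x)<4\}$ is nonempty.
On $J$ the function $y$ is locally Lipschitz, and (\ref{sharpbound}) means
$xy'\le y$. Hence $y/x$ is positive and nonincreasing on $J$. The left end of $J$
must be $0$, since otherwise $y/x$ would tend to $0$ there. To the right of $J$ we
have $y=4$, and the last assertion follows by continuity.
\end{proof}

\begin{corollary}\label{moments}
Let $S\neq0$. The function
\[
p\mapsto\left(\int x^p\,d\mu_S\Big/\int x^p\,d\varpi\right)^{1/p},\qquad p>0,
\]
is constant if all the row sums of $S$ are equal, and strictly increasing
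otherwise. In particular this applies to the sequence $(t_n(S)/C_n)^{1/n}$.
\end{corollary}

\begin{proof}
Let $p<q$ and let $\lambda$ be the value of the function at $p$. Put
$f(x)=\mu_S(x,\infty)-\varpi(x/\lambda,\infty)$, so that
$\int_0^\infty x^{p-1}f(x)\,dx=0$. Since $y(x)/x$ is nonincreasing, there is
$x_0\ge0$ such that $f\le0$ on $(0,x_0)$ and $f\ge0$ on $(x_0,\infty)$. Then
\[
\int x^q\,d\mu_S-\lambda^q\int x^q\,d\varpi
=q\int_0^\infty\big(x^{q-p}-x_0^{q-p}\big)x^{p-1}f(x)\,dx\ge0,
\]
with equality only if $\mu_S$ is a dilation of $\varpi$. In that case
$t_2=2t_1^2$. As $t_1=\langle S\one\rangle$ and $t_2=2\langle(S\one)^2\rangle$,
the row sums are then equal. Conversely, if they all equal $\lambda$ then
$t_n=\lambda^nC_n$.
\end{proof}

The inequality $t_n\ge C_nt_1^n$ also follows from Sidorenko's inequality for
trees \cite{sid}. For paths instead of plane trees, monotonicity along odd
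lengths was conjectured by Erd\H{o}s and Simonovits and proved by
Sa\u{g}lam \cite{sag}.

\section{Relations with random matrices}

Let $X_S$ be the Hermitian $d\times d$ matrix whose entries $X_{jk}$, $j\le k$,
are independent centered Gaussian variables with $\E|X_{jk}|^2=s_{jk}$.
The diagonal entries are real, and the others are complex with rotation invariant
distribution. Zero variances are allowed.

By Wick's formula, $\frac1d\E\Tr X_S^{2n}$ is given by the same sum as $t_n(S)$,
with plane trees replaced by one-face maps of all genera. If every entry $s_{jk}$ is
replaced by an $N\times N$ block of entries $s_{jk}/N$, then only the trees survive
as $N\to\infty$ and the eigenvalue distribution tends to $\nu_S$ \cite{shl}.
Here we take no limit. For a Hermitian matrix $A$ put
\[
\mathcal{N}_{A,S}(x)=\frac1d\,\E\,\#\{\text{eigenvalues of $A+X_S$ in }(x,\infty)\}.
\]

\begin{theorem}\label{main}
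Let $S$ be any symmetric nonnegative $d\times d$ matrix.

{\rm(a)} On $\mathbb{R}\setminus\{0\}$ the mean eigenvalue distribution of the
complex Gaussian matrix $X_S$ has a density $\rho$, and almost everywhere
\[
\rho(x)\le\frac{4}{|x|}.
\]

{\rm(b)} If $S'$ is symmetric and
$e^{-\delta}s_{jk}\le s'_{jk}\le e^{\delta}s_{jk}$ for all $j,k$, where $\delta>0$,
then for every Hermitian $A$ and every $x\in\mathbb{R}$
\[
\left|\mathcal{N}_{A,S}(x)-\mathcal{N}_{A,S'}(x)\right|\le12\,\delta.
\]
\end{theorem}

Part (a) is optimal at every point, up to the constant. Indeed, for
$S=\left(\begin{smallmatrix}0&s\\s&0\end{smallmatrix}\right)$ we have
$\rho(x)=s^{-1}|x|e^{-x^2/s}$, which equals $1/(e|x|)$ when $s=x^2$. In
particular the constant $1/\pi$, valid for $\nu_S$, does not persist in finite
dimension.

The proof imitates (\ref{planarsplit}), where a sum over pairs of colors was split
into $d$ bounded terms. The role of $\theta_k$ will be played by the argument of a
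Schur complement. The resulting terms are no longer uniformly bounded, but
their averages over a single column of $X_S$ are.

We start with two lemmas on a standard complex Gaussian vector
$\xi\in\mathbb{C}^n$, normalized by $\E|\xi_j|^2=1$. With
$\partial_j=\partial/\partial\xi_j$ and $\bar\partial_j=\partial/\partial\bar\xi_j$, put
\[
\Delta=\sum_j\partial_j\bar\partial_j,\qquad
D=\frac12\sum_j\big(\xi_j\partial_j+\bar\xi_j\bar\partial_j\big),\qquad L=\Delta-D,
\]
\[
\Gamma(f_1,f_2)=\frac12\sum_j\big(\partial_jf_1\,\bar\partial_jf_2
+\bar\partial_jf_1\,\partial_jf_2\big).
\]
These operations preserve real functions, and $\Gamma$ is bilinear. Integration
by parts gives
\begin{equation}\label{ibp}
\E[f_1Lf_2]=-\E\,\Gamma(f_1,f_2)
\end{equation}
for smooth functions whose derivatives grow at most polynomially.

\begin{lemma}\label{lognorm}
Let $v=v_0+N\xi$, where $v_0$ is a complex vector and $N$ a complex matrix, and
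assume that $\|v\|\ge1$ for all $\xi$. Put $\ell=\log\|v\|^2$. Then
\[
\Delta\ell\ge0,\qquad\E\,\Delta\ell\le\E|D\ell|\le\frac92.
\]
If $N^*v_0=0$ then $9/2$ can be replaced by $1$.
\end{lemma}

\begin{proof}
If $N_j$ is the $j$th column of $N$ then
\[
\partial_j\bar\partial_j\ell=\frac{\|v\|^2\|N_j\|^2-|v^*N_j|^2}{\|v\|^4}\ge0.
\]
By (\ref{ibp}), $\E\,\Delta\ell=\E\,D\ell$. Next,
$D\ell=1-\re(v_0^*v)/\|v\|^2$, which lies in $[0,1]$ if $N^*v_0=0$. In general
\[
\frac{|v_0^*v|}{\|v\|^2}\le\frac{\|v_0\|^2}{|v_0^*v|}=\frac1{|1+\gamma|},
\qquad\gamma=\frac{v_0^*N\xi}{\|v_0\|^2}.
\]
Unless $N^*v_0=0$, the variable $\gamma$ is a centered complex Gaussian. Whatever
its variance, its density at $w$ is at most $1/(\pi e|w|^2)$, hence at most
$4/(\pi e)$ on the disc $|1+w|<1/2$. The integral of $|1+w|^{-1}$ over this disc
is $\pi$. Thus $\E|1+\gamma|^{-1}\le2+4/e<7/2$.
\end{proof}

We will use two known facts. The convolution of log-concave functions is
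log-concave \cite{pre}. A log-concave probability density on $\mathbb{R}$ with
variance $\sigma^2$ is bounded by $1/\sigma$ (Lemma~5.5 in \cite{lv}).

\begin{lemma}\label{quadratic}
Let $q=c+\xi^*\Lambda\xi+2\re(b^*\xi)$, where $c\in\mathbb{R}$, $\Lambda$ is
Hermitian and $b\in\mathbb{C}^n$. Then for every $\varepsilon>0$
\[
\left|\im\E\,\frac{Lq}{q+\ii\varepsilon}\right|\le\frac{9\pi}{4}.
\]
If $b=0$ then $9\pi/4$ can be replaced by $\pi$.
\end{lemma}

\begin{proof}
We may assume that $q$ is not constant. Then $q$ has a log-concave density $p$.
Indeed, after diagonalizing $\Lambda$ it becomes a sum of independent variables,
each of which is constant, normal, or an affine function of $|\xi_j+m|^2$
for some $m\in\mathbb{C}$. The density of $|\xi_j+m|^2$ on $(0,\infty)$ is
\[
e^{-x-|m|^2}I_0\big(2|m|\sqrt{x}\big)
=e^{-x-|m|^2}\prod_{k\ge1}\left(1+\frac{4|m|^2x}{j_{0,k}^2}\right),
\]
where $j_{0,k}$ are the positive zeros of the Bessel function $J_0$, and this is
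log-concave.

The function $U(x)=\E\max(x-q,0)$ is the convolution of $p$ with $\max(x,0)$,
so it is log-concave as well. Hence, almost everywhere,
\[
(x-\E q)\,p(x)\le U(x)U''(x)\le U'(x)^2\le1.
\]
Applying this also to $-q$ we get $|x-\E q|\,p(x)\le1$.

Put $f(x)=\varepsilon/(x^2+\varepsilon^2)$, so that $\int f=\pi$. We have to
estimate $\E[f(q)Lq]$, where
\[
Lq=(\E q-q)+\re(b^*\xi).
\]
By the above, the first summand contributes at most $\pi$ in absolute value.
This settles the case $b=0$. Otherwise put $\omega=b/\|b\|$ and
$Y=\re(\omega^*\xi)$. Using $|Y|\le\cosh Y$ and shifting the Gaussian measure,
we obtain
\[
\E\big[|Y|f(q)\big]\le\frac{e^{1/4}}{2}\sum_{\pm}\E f\big(q(\xi\pm\omega/2)\big).
\]
The variables $q(\xi\pm\omega/2)$ have the same form as $q$. With
$\lambda=\|\Lambda\omega\|$, their variances are
\[
\Tr\Lambda^2+2\|b\pm\Lambda\omega/2\|^2
\ge\lambda^2+2\big(\|b\|-\lambda/2\big)^2\ge\tfrac43\|b\|^2.
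\]
So their densities are at most $\sqrt3/(2\|b\|)$, and the second summand
contributes at most $\pi e^{1/4}\sqrt3/2<5\pi/4$.
\end{proof}

Both parts of Theorem~\ref{main} will follow from one estimate.

\begin{proposition}\label{key}
Let $A$ be Hermitian, $H=A+X_S$, $z=\tau+\ii\eta$ with $\eta>0$, and
$R=(z-H)^{-1}$. Then
\[
\Big|\im\sum_{j,k}s_{jk}\,\E[R_{jj}R_{kk}]\Big|\le12\pi d.
\]
If $A=0$ then $12$ can be replaced by $4$.
\end{proposition}

\begin{proof}
We begin with the terms $j=k$. By Schur's formula, $R_{kk}=1/(\zeta-X_{kk})$, where
$\zeta$ is independent of $X_{kk}$ and $\im\zeta>0$. Integration by parts gives
$s_{kk}\E R_{kk}^2=\E[X_{kk}R_{kk}]$. Every centered normal density $p$ satisfies
$|x|p(x)\le(2\pi e)^{-1/2}<1/4$, and $\int|\im(\zeta-x)^{-1}|\,dx=\pi$. Therefore
\begin{equation}\label{diagonal}
\left|s_{kk}\im\E R_{kk}^2\right|\le\pi/4.
\end{equation}

For the other terms the symmetry of $S$ gives
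\begin{equation}\label{split}
-\im\sum_{j\ne k}s_{jk}R_{jj}R_{kk}=2\sum_kT_k,\qquad
T_k=-\re R_{kk}\sum_{j:\,j\ne k}s_{jk}\im R_{jj}.
\end{equation}
Fix $k$ and write $X_{jk}=\sqrt{s_{jk}}\,\xi_j$ for $j\ne k$, with
$\xi\in\mathbb{C}^{d-1}$ standard. We condition on the remaining independent
entries, so that for now $\E$ refers to $\xi$ only. Let $h=(H_{jk})_{j\ne k}$, let
$H'$ be $H$ without its $k$th row and column, and let $R'=(z-H')^{-1}$. Put
\[
u=\frac1{R_{kk}}=\frac{\det(z-H)}{\det(z-H')}=z-H_{kk}-h^*R'h.
\]
Then $\im u=\eta\|v\|^2$, where $v=(1,R'h)$. This vector satisfies the
assumptions of Lemma~\ref{lognorm}, with $N^*v_0=0$ if $A=0$. Write
$u=e^{r+\ii\theta}$ with $0<\theta<\pi$, and $\ell=\log\|v\|^2$. Since
$\im u\ge\eta$, formula (\ref{ibp}) is applicable to all these functions.

Differentiating $\log\det(z-H)$ with respect to $H_{jk}$ and $H_{kj}$ we find
\[
\Delta\log u=-R_{kk}\sum_{j:\,j\ne k}s_{jk}R_{jj}.
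\]
Hence
\[
T_k=\re\frac1u\cdot\im\big(u\,\Delta\log u\big)
=\sin\theta\cos\theta\,\Delta r+\cos^2\theta\,\Delta\theta.
\]
On the other hand $\ell=r+\log\sin\theta-\log\eta$, so by the chain rule
\[
\Delta\ell=\Delta r+\cot\theta\,\Delta\theta-\frac{\Gamma(\theta,\theta)}{\sin^2\theta},
\qquad
\Gamma(\theta,\ell)=\Gamma(\theta,r)+\cot\theta\;\Gamma(\theta,\theta).
\]
Combining the last three formulas we get
\[
T_k=\tfrac12\sin2\theta\;\Delta\ell+\Gamma(\theta,\ell)-\Gamma(\theta,r).
\]
Here $2\Gamma(\theta,r)=\im\Gamma(\log u,\log u)=-\im\Gamma(1/u,u)$. Applying
(\ref{ibp}) to the pairs $(\theta-\pi/2,\ell)$ and $(1/u,u)$ we arrive at the
identity
\begin{equation}\label{identity}
\E T_k=\E\left[\left(\tfrac12\sin2\theta+\tfrac\pi2-\theta\right)\Delta\ell\right]
+\E\left[\left(\theta-\tfrac\pi2\right)D\ell\right]-\frac12\im\E\,\frac{Lu}{u}.
\end{equation}
Both functions of $\theta$ in (\ref{identity}) are at most $\pi/2$ in absolute
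value. As $\Delta\ell\ge0$ and $\E\,\Delta\ell\le\E|D\ell|$, it follows that
\begin{equation}\label{tk}
2\,|\E T_k|\le2\pi\,\E|D\ell|+\left|\im\E\,\frac{Lu}{u}\right|.
\end{equation}

We reduce the last term to real polynomials by averaging over a Cauchy
distribution, a device which also appears in \cite{psss}. Put
$\varepsilon=\eta/2$, $\alpha=\re u$ and $\beta=\im u-\varepsilon\ge\varepsilon$. For
fixed $\xi$ consider
\[
f(w)=\frac{L\alpha+wL\beta}{\alpha+w\beta+\ii\varepsilon}
=\frac{L\beta}{\beta}
+\frac{L\alpha-(\alpha+\ii\varepsilon)(L\beta)/\beta}{\alpha+w\beta+\ii\varepsilon}.
\]
This function is holomorphic for $\im w\ge0$, and is bounded there by a polynomial in
$\|\xi\|$, uniformly in $w$. Moreover $f(\ii)=Lu/u$. By the Poisson formula and
Fubini's theorem,
\[
\E\,\frac{Lu}{u}=\int_{\mathbb{R}}\E\left[\frac{Lq_t}{q_t+\ii\varepsilon}\right]
\frac{dt}{\pi(1+t^2)},\qquad q_t=\alpha+t\beta.
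\]
Each $q_t$ is a real constant plus a Hermitian form in $h$. So it is of the type
considered in Lemma~\ref{quadratic}, with $b=0$ if $A=0$.

The two lemmas now bound (\ref{tk}) by $9\pi+9\pi/4$ in general, and by $2\pi+\pi$
if $A=0$. It remains to remove the conditioning, add (\ref{diagonal}) and sum
over $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
For all $j,k$, Gaussian integration by parts gives
\begin{equation}\label{stein}
\E[X_{jk}R_{kj}]=s_{jk}\,\E[R_{jj}R_{kk}].
\end{equation}

(a) Let $A=0$ and let $\bar\nu$ be the mean eigenvalue distribution of $X_S$. By
(\ref{stein}) and Proposition~\ref{key},
\[
\left|\frac1\pi\int\frac{\eta\,x\,d\bar\nu(x)}{(\tau-x)^2+\eta^2}\right|
=\frac{1}{\pi d}\left|\im\E\Tr(X_SR)\right|\le4
\]
for all $\tau\in\mathbb{R}$ and $\eta>0$. Letting $\eta\to0$ we see that the signed
measure $x\,d\bar\nu(x)$ has a density of absolute value at most $4$.

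(b) Write $s'_{jk}=s_{jk}e^{c_{jk}}$ with $c_{jk}=c_{kj}\in[-\delta,\delta]$. For
$0\le t\le1$ put $s_{jk}(t)=s_{jk}e^{tc_{jk}}$, and realize $X_{S(t)}$ as the matrix
with entries $e^{tc_{jk}/2}X_{jk}$. Define
\[
\Theta(t)=\E\im\Tr\log\big(z-A-X_{S(t)}\big).
\]
By (\ref{stein}), with $R=(z-A-X_{S(t)})^{-1}$,
\[
\Theta'(t)=-\frac12\im\sum_{j,k}c_{jk}s_{jk}(t)\,\E[R_{jj}R_{kk}].
\]
We can write $c_{jk}s_{jk}(t)=\delta(s^+_{jk}-s^-_{jk})$, where $S^{\pm}$ are
symmetric and $0\le s^{\pm}_{jk}\le s_{jk}(t)$. For each sign, $X_{S(t)}$ is
distributed as the sum of independent matrices $X_{S^\pm}$ and $X_{S(t)-S^\pm}$.
Condition on the latter, include it in $A$, and apply Proposition~\ref{key} to
$S^\pm$. This gives $|\Theta'(t)|\le12\pi d\delta$, and hence
$|\Theta(1)-\Theta(0)|\le12\pi d\delta$.

If both $\mathcal{N}_{A,S}$ and $\mathcal{N}_{A,S'}$ are continuous at $\tau$, then
$\Theta(0)\to\pi d\,\mathcal{N}_{A,S}(\tau)$ and
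$\Theta(1)\to\pi d\,\mathcal{N}_{A,S'}(\tau)$ as $\eta\to0$. This proves (b) outside
a countable set, and by right continuity everywhere.
\end{proof}

Applying (a) to $\left(\begin{smallmatrix}0&Y\\Y^*&0\end{smallmatrix}\right)$ we
obtain a statement which covers, at every finite size, the complex Gaussian
versions of the matrices in \cite{clm,bc,bchw}.

\begin{corollary}
Let $Y$ be an $m\times n$ matrix with independent centered, rotation invariant
complex Gaussian entries of arbitrary variances. For $0<a<b$ the expected number of
singular values of $Y$ in $[a,b]$ is at most $4(m+n)\log(b/a)$.
\end{corollary}

Since the constant does not depend on $S$, part (a) remains true for any mixture
of the distributions of the matrices $X_S$. This includes all random graphs whose
edges are given independent complex Gaussian weights.

The complex structure was used in an essential way. For real $\xi$ the function
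$\log\|v\|^2$ need not be subharmonic, and a quadratic form need not have a
log-concave density. We do not know whether Theorem~\ref{main} holds, with other
constants, for real symmetric matrices.

\section{Relations with free probability}

If a compactly supported measure $\mu$ is infinitely divisible with respect to the
additive free convolution, then its $R$-transform extends analytically to
$\mathbb{C}\setminus\mathbb{R}$ \cite{bv}, and so its Cauchy transform is univalent.
By Proposition~\ref{univalent}, this consequence of the theorem of \cite{mp} holds
for all $S$. Infinite divisibility itself does not. For the adjacency matrix of
the path on three vertices, the equations for $B_j$ give
\[
\psi(w)=\frac{1-\sqrt{1-6w+w^2}}{3},\qquad\psi^{-1}(u)=3-\sqrt{8+(1-3u)^2},
\]
so the $R$-transform $u/\psi^{-1}(u)-1$ has branch points at
$(1\pm\ii\sqrt8)/3$.

Theorem~\ref{sharp} has a noncommutative extension. Let
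$\sigma_1,\ldots,\sigma_n$ be free standard semicircular elements in a tracial
$W^*$-probability space $(\mathcal{A},\phi)$. Let $A_1,\ldots,A_n$ be Hermitian
$d\times d$ matrices, not all zero. We consider the centered
\textit{matrix-valued semicircular element}
\[
X=\sum_{l=1}^{n}A_l\otimes\sigma_l.
\]
Its distribution $\nu$ and the quantities $\|X\|_p=(\int|x|^p\,d\nu)^{1/p}$ refer to
the trace $\frac1d\Tr\otimes\phi$. For $\im z>0$ the matrix
$\mathbf{g}(z)=(\mathrm{id}\otimes\phi)\big((z-X)^{-1}\big)$ has negative definite
imaginary part and satisfies (see \cite{hrs})
\begin{equation}\label{mde}
\mathbf{g}^{-1}+\sum_lA_l\,\mathbf{g}\,A_l=zI.
\end{equation}

\begin{theorem}
Theorem~\ref{sharp} holds with $\mu_S$ replaced by the distribution of $X^2$.
In particular $\nu$ has density at most $1/(\pi|x|)$ on
$\mathbb{R}\setminus\{0\}$, and
\[
\frac{\|X\|_p}{\|\sigma_1\|_p}\le\frac{\|X\|_q}{\|\sigma_1\|_q}
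\qquad\text{for }0<p<q<\infty,
\]
with equality if and only if $\nu$ is a semicircle law.
\end{theorem}

\begin{proof}
The measure $\nu$ is symmetric, compactly supported and different from $\delta_0$.
Apart from this, the proof of Theorem~\ref{sharp} used only (\ref{polar}) and
(\ref{pq}), for each $z$ separately. We will produce $F,a,\theta$ which satisfy
these relations, with $P$ and $Q$ defined by $\nu$.

The real and imaginary parts of $\mathbf{g}$ can be diagonalized simultaneously by
congruence. Hence
\[
\mathbf{g}=W\,\mathrm{diag}\big(e^{-\ii\theta_1},\ldots,e^{-\ii\theta_d}\big)W^*
\]
with $W$ invertible and $0<\theta_j<\pi$; this is a form of the balanced polar
decomposition of \cite{aek2}. Put
\[
F_{jk}=\sum_l\left|(W^*A_lW)_{jk}\right|^2,\qquad a_j=(W^*W)_{jj}.
\]
Multiply (\ref{mde}) by $W^*$ on the left and by $W$ on the right. The diagonal
entries of the result are
\[
e^{\ii\theta_j}+\sum_kF_{jk}e^{-\ii\theta_k}=za_j,
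\]
which is (\ref{polar}). The Cauchy transform of $\nu$ is
$G=\frac1d\Tr\mathbf{g}=\langle ae^{-\ii\theta}\rangle$, so the first formula in
(\ref{pq}) follows.

By (\ref{mde}), $zG-1=\frac1d\sum_l\Tr(\mathbf{g}A_l\mathbf{g}A_l)$. Differentiating
(\ref{mde}), multiplying by $\mathbf{g}$ and taking the trace, we get
\[
-\Tr(\mathbf{g}^{-1}\mathbf{g}')+\sum_l\Tr(\mathbf{g}A_l\mathbf{g}'A_l)=\Tr\mathbf{g}.
\]
Therefore (\ref{logpot}) holds with $\frac1d\Tr\log\mathbf{g}$ in place of
$\langle\log g\rangle$. It remains to see that
$\im\Tr\log\mathbf{g}=-\sum_j\theta_j$. Taking determinants shows this modulo $2\pi$.
Now join $W$ to $I$ by a path of invertible matrices. The eigenvalues of
$W\,\mathrm{diag}(e^{-\ii\theta_j})W^*$ stay in the lower half-plane, so the difference
of the two sides is continuous along the path, and it vanishes at $W=I$. This
proves the second formula in (\ref{pq}).

The inequality for the norms and its equality case follow as in the first part of
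the proof of Corollary~\ref{moments}.
\end{proof}

If the $\sigma_l$ are replaced by independent standard normal variables
$\gamma_l$, then no universal density bound holds. For anticommuting Hermitian
unitary matrices $A_l$ the eigenvalues of $\sum\gamma_lA_l$ are
$\pm(\sum\gamma_l^2)^{1/2}$, so the supremum of $|x|\rho(x)$ is of order $\sqrt{n}$.
Thus the independence of the entries cannot be dropped from Theorem~\ref{main}.

\end{document}
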